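\documentclass[a4paper, 10pt, conference]{ieeeconf}

\let\labelindent\relax
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}
\usepackage{dsfont}
\usepackage{theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathds{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ld}{L^\dagger}
\newcommand{\diag}[1]{\mathrm{diag}\{#1\}}
\newcommand{\spectrum}[1]{\mathrm{sp}(#1)}
\newcommand{\real}[1]{\mathrm{Re}[#1]}

\title{\LARGE \bf A short proof of the pseudoinversion theorem\\ for weight balanced signed Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Let $L$ be the Laplacian of a weight balanced signed digraph and $\Ld$ its Moore-Penrose pseudoinverse. Fontan and Altafini proved that $-L$ is eventually exponentially positive exactly when $-\Ld$ is, and exactly when $0$ is a simple eigenvalue of $\Ld$ and all the others have positive real part. For normal $L$, a fourth equivalent condition is that the symmetric part of $\Ld$ be positive semidefinite of corank $1$. This note gives a short, self-contained proof of the whole theorem. The Perron-Frobenius theory of eventually positive matrices is replaced by one application of the triangle inequality, made after subtracting from a positive matrix exponential its smallest entry.
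\end{abstract}

\section{INTRODUCTION}

Effective resistances, commute times of random walks and the noise sensitivity of consensus protocols can all be expressed through the pseudoinverse $\Ld$ of a graph Laplacian $L$. It is therefore useful to know which properties of $L$ pass to $\Ld$. The sign pattern does not. For the directed cycle on four nodes,
\[
L=\left[\begin{smallmatrix}
1&-1&0&0\\ 0&1&-1&0\\ 0&0&1&-1\\ -1&0&0&1
\end{smallmatrix}\right],
\quad
\Ld=\frac18\left[\begin{smallmatrix}
3&1&-1&-3\\ -3&3&1&-1\\ -1&-3&3&1\\ 1&-1&-3&3
\end{smallmatrix}\right],
\]
so the graph of $\Ld$ has edges of negative weight. Fontan and Altafini \cite[Thm~3]{FA2021} identified a property that does pass to $\Ld$ for every weight balanced signed digraph: positivity of $e^{-Lt}$ for all large $t$. They also related it to stability and, for normal $L$, to positive semidefiniteness. Their result is Theorem~\ref{thm:main} below.

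The proof in \cite{FA2021} rests on a stability criterion of Altafini \cite[Cor.~2]{Altafini2019} and on the theory of eventually positive matrices. One passes from $e^{-Lt}$ to the powers of $dI-L$, for a suitable $d$, by a theorem of Noutsos and Tsatsomeros \cite[Thm~3.3]{NT2008}, and from these powers to the spectrum by a Perron-Frobenius theorem of Noutsos \cite[Thm~2.2]{Noutsos2006}. The spectrum of $\Ld$ is then found through two rank-one perturbations. The same Perron-Frobenius framework is used in \cite{FWHSA2023} and, for complex weights, in \cite{STA2025,STA2026}.\footnote{The subject of \cite{FA2021} is developed further in \cite{FA2023}, whose text we have not been able to consult.} Another route to the stability criterion is offered by the general theory of eventually positive semigroups \cite{DGK2016,GH2023}, which characterizes eventual positivity by convergence of the rescaled semigroup to a positive projection.

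The purpose of this note is to prove Theorem~\ref{thm:main} without any of these results, and without Perron's theorem itself. If $e^{-Lt}$ is positive, subtract its smallest entry from all of its entries. The action on vectors of sum zero is unchanged, but the new matrix is nonnegative with row sums less than $1$, so it is a contraction. This gives the location of the nonzero eigenvalues and the simplicity of the zero eigenvalue in a single step.

The ingredients are known, and our contribution is only the observation that they suffice. The subtraction is the classical device of Markov and Doeblin for stochastic matrices, see \cite{Seneta2006}; sharper eigenvalue bounds of this kind are in \cite{DZ1971}. The reduced Laplacian is used in \cite{YSL2010}, and the corresponding formula for $\Ld$ appears in \cite{FA2021} for normal Laplacians and in \cite[Lemma~3.3]{KS2026} for nonnegative, strongly connected, weight balanced digraphs. Inverting the eigenvalues, and taking their real parts in the normal case, are steps that we keep from \cite{FA2021}.

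\section{PRELIMINARIES}

\subsection{Linear algebra}
Inequalities between matrices are entrywise, $\1$ is the vector of all ones, $\oplus$ is the direct sum, and $\spectrum{M}$ is the spectrum of $M$. The corank of $M$ is the dimension of its kernel, and psd stands for positive semidefinite. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part. The proof needs three textbook facts \cite{HJ2013}.
\begin{enumerate}
\item The pseudoinverse $M^\dagger$ is the unique $X$ such that $MXM=M$, $XMX=X$, and $MX$, $XM$ are Hermitian (the Penrose conditions). It is real if $M$ is real, it has the rank of $M$, it equals $M^{-1}$ if $M$ is invertible, and $(M^\dagger)^\dagger=M$.
\item If $M$ is Hurwitz, then $e^{Mt}\to0$ as $t\to\infty$.
\item $M$ is normal, i.e., $MM^*=M^*M$, if and only if it is unitarily diagonalizable.
\end{enumerate}

\subsection{Signed Laplacians}
Let $\G(A)$ be a digraph on $n\ge2$ nodes whose adjacency matrix $A\in\R^{n\times n}$ has zero diagonal and entries of arbitrary sign. Its \emph{signed Laplacian} is $L=\diag{A\1}-A$. Thus the signed Laplacians are precisely the real matrices with $L\1=0$. The graph and its Laplacian are \emph{weight balanced} if also $L^T\1=0$. No connectivity is assumed.

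\subsection{Eventual exponential positivity and stability}
\begin{definition}
A real square matrix $M$ is \emph{eventually exponentially positive} if $e^{Mt}>0$ for all sufficiently large $t$.
\end{definition}

\begin{definition}\label{def:stable}
A real square matrix is \emph{marginally stable of corank $1$} if $0$ is an algebraically simple eigenvalue and all other eigenvalues have negative real part.
\end{definition}

Definition~\ref{def:stable} is the meaning given to this phrase in the proof of \cite[Thm~3]{FA2021}. It excludes nonzero imaginary eigenvalues, as it must for the theorem to hold; see Example~\ref{ex:skew}.

\section{PSEUDOINVERSE OF WEIGHT BALANCED SIGNED LAPLACIANS}

We first state and prove the theorem, and then illustrate its assumptions with two examples.

\subsection{Weight balanced case}

\begin{theorem}[Fontan and Altafini]\label{thm:main}
For a weight balanced signed Laplacian $L$, the pseudoinverse $\Ld$ is again a weight balanced signed Laplacian, and these statements are equivalent:
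\begin{enumerate}[label=(\roman*)]
\item $-L$ is eventually exponentially positive;
\item $-\Ld$ is marginally stable of corank $1$;
\item $-\Ld$ is eventually exponentially positive.
\end{enumerate}
Moreover, $L$ is normal if and only if $\Ld$ is, and in that case each of them is equivalent to
\begin{enumerate}[resume,label=(\roman*)]
\item $\Ld_s=\frac12\bigl(\Ld+(\Ld)^T\bigr)$ is psd of corank $1$.
\end{enumerate}
\end{theorem}

The proof uses a change of basis and one lemma. Fix a real orthogonal matrix $U$ with first column $\1/\sqrt n$. The equations $L\1=L^T\1=0$ say that the first column and the first row of $U^TLU$ vanish. So a real matrix $L$ is a weight balanced signed Laplacian if and only if
\begin{equation}\label{eq:block}
L=U(0\oplus\bar L)U^T
\end{equation}
for some $\bar L\in\R^{(n-1)\times(n-1)}$, called its \emph{reduced Laplacian}.

\begin{lemma}\label{lem:key}
For a weight balanced signed Laplacian $L$, the matrix $-L$ is eventually exponentially positive if and only if $-\bar L$ is Hurwitz.
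\end{lemma}
\begin{proof}
If $-\bar L$ is Hurwitz, then as $t\to\infty$
\[
e^{-Lt}=U(1\oplus e^{-\bar Lt})U^T\to U(1\oplus0)U^T=\tfrac1n\1\1^T>0,
\]
so $e^{-Lt}>0$ for all large $t$.

Conversely, fix $t>0$ with $e^{-Lt}>0$, and let $\varepsilon>0$ be the smallest entry of this matrix. Since $e^{-Lt}\1=\1$, the matrix
\[
N=e^{-Lt}-\varepsilon\1\1^T
\]
is nonnegative with all row sums equal to $1-n\varepsilon$. Let $\lambda\in\spectrum{\bar L}$. By \eqref{eq:block} there is a nonzero $v\in\mathbb{C}^n$ with $Lv=\lambda v$ and $\1^Tv=0$, and hence $Nv=e^{-\lambda t}v$. At an index $i$ where $|v_i|$ is largest,
\begin{equation}\label{eq:key}
e^{-t\,\real{\lambda}}|v_i|=\Bigl|\sum_{j}N_{ij}v_j\Bigr|\le(1-n\varepsilon)|v_i|<|v_i|.
\end{equation}
Therefore $\real{\lambda}>0$.
\end{proof}

Theorem~\ref{thm:main} now follows by applying the lemma to $L$ and to $\Ld$.

\begin{proof}
The Penrose conditions are preserved by orthogonal similarity and can be checked block by block, so \eqref{eq:block} gives
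\begin{equation}\label{eq:pinv}
\Ld=U\bigl(0\oplus(\bar L)^\dagger\bigr)U^T.
\end{equation}
Thus $\Ld$ is a weight balanced signed Laplacian whose reduced Laplacian is $(\bar L)^\dagger$.

(i)$\Longleftrightarrow$(ii)$\Longleftrightarrow$(iii). By Lemma~\ref{lem:key}, (i) says that $-\bar L$ is Hurwitz and (iii) says that $-(\bar L)^\dagger$ is Hurwitz. By \eqref{eq:pinv}, the latter is also what (ii) says. If either of these two matrices is Hurwitz, then both are invertible, since they have equal rank, and each is the inverse of the other. As $\real{1/\lambda}=\real{\lambda}/|\lambda|^2$, both are then Hurwitz.

(ii)$\Longleftrightarrow$(iv). Let $L$ be normal, and write $L=V\diag{\lambda_i}V^*$ with $V$ unitary and $\lambda_1=0$. The Penrose conditions give $\Ld=V\diag{\mu_i}V^*$, where $\mu_i=1/\lambda_i$ if $\lambda_i\ne0$ and $\mu_i=0$ otherwise. Hence $\Ld$ is normal, and the converse follows from $(\Ld)^\dagger=L$. Since $\Ld$ is real, $(\Ld)^T=(\Ld)^*$, and so
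\[
\Ld_s=V\diag{\real{\mu_i}}V^*.
\]
As $\mu_1=0$, both (ii) and (iv) say that $\real{\mu_i}>0$ for $i=2,\dots,n$.
\end{proof}

The closure properties of \cite[Cor.~1]{FA2021} are a consequence.

\begin{corollary}
Let $\mathcal{C}$ be the set of weight balanced signed Laplacians $L$ with $-L$ eventually exponentially positive. If $L\in\mathcal{C}$, then $\Ld\in\mathcal{C}$. If $L\in\mathcal{C}$ is normal, then also $L_s=\frac12(L+L^T)\in\mathcal{C}$.
\end{corollary}
\begin{proof}
The first claim is (i)$\Longrightarrow$(iii). For the second, Theorem~\ref{thm:main} applied to $\Ld$ shows that $L_s$ is psd of corank $1$. Its reduced Laplacian is thus positive definite, and Lemma~\ref{lem:key} applies.
\end{proof}

\begin{remark}\label{rem:one}
Inequality \eqref{eq:key} uses positivity at one time only. For weight balanced $L$, conditions (i)--(iii) therefore hold as soon as $e^{-Lt}>0$ for a single $t>0$. Since $1-n\varepsilon\le e^{-n\varepsilon}$, the smallest entry $\varepsilon$ of that matrix also gives the stability margin $\real{\lambda}\ge n\varepsilon/t$ for every nonzero $\lambda\in\spectrum{L}$.
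\end{remark}

\subsection{Role of the assumptions}
The following examples are not used in the proof. The first shows that (ii) cannot be read as allowing nonzero imaginary eigenvalues, and the second that weight balance cannot be dropped.

\begin{example}\label{ex:skew}
The signed Laplacian
\[
L=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}
\]
is weight balanced and normal. Its pseudoinverse $\Ld=-L/3$ has the simple eigenvalues $0$ and $\pm i/\sqrt3$, so it has corank $1$ and $e^{-\Ld t}$ is bounded. However, $e^{-Lt}$ and $e^{-\Ld t}$ are orthogonal matrices, hence never positive.
\end{example}

\begin{example}\label{ex:unbalanced}
Take $\xi=[1,1,4]^T$ and
\[
L=\left[\begin{smallmatrix}5&1&-6\\-13&-1&14\\2&0&-2\end{smallmatrix}\right],
\quad
\Ld=\frac1{54}\left[\begin{smallmatrix}-31&-13&11\\56&20&-19\\-25&-7&8\end{smallmatrix}\right].
\]
The Penrose conditions follow from $L\1=0$, $\1^T\Ld=0$, $\Ld L=I-\frac13\1\1^T$ and $L\Ld=I-\frac1{18}\xi\xi^T$. The graph is strongly connected but not weight balanced. We have $\xi^TL=0$ and $\spectrum{L}=\{0,1\pm i\sqrt{11}\}$, so $e^{-Lt}\to\frac16\1\xi^T>0$ and (i) holds.

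On the other hand, $\spectrum{\Ld}=\{0,(-1\pm i\sqrt{71})/36\}$, so (ii) fails and $e^{-\Ld t}$ is unbounded as $t\to\infty$. The columns of $e^{-\Ld t}$ sum to $1$, so eventual positivity would make it bounded. Hence (iii) fails as well. In particular, the extension to unbalanced digraphs stated in \cite[Thm~3]{STA2026} needs further hypotheses if negative real weights are admitted.
\end{example}

\section{CONCLUSIONS}
For a weight balanced signed Laplacian, conditions (i)--(iii) of Theorem~\ref{thm:main}, and (iv) in the normal case, all say that the negated reduced Laplacian is Hurwitz, a property which inversion preserves. The only step that draws spectral information from positivity is \eqref{eq:key}, and it yields an explicit stability margin as well. Without weight balance the block form \eqref{eq:block} is lost, and by Example~\ref{ex:unbalanced} the conclusion can fail with it.

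\end{document}
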